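# On the Structure and Non-Uniqueness of Binary Quantizers That Maximize Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary input $X$ produces a real output $Y$, which is quantized to one bit $Z$ so as to maximize $I(X;Z)$. Suppose that the two conditional densities of $Y$ are differentiable, and that their ratio $r(y)$ is finite and takes each value finitely often. In a 2020 preprint, Nguyen and Nguyen asserted that the thresholds of an optimal quantizer are all the solutions of an equation $r(y)=r^*$, and that $r^*$ is unique. We derive the first assertion from one elementary identity. The second is false: we give smooth channels with strictly monotone $r$ and at least two optimal values of $r^*$. We then recover uniqueness under an additional monotonicity condition, by one application of Jensen's inequality. The condition holds when $\log r(Y)$ has a log-concave density given $X=0$. It therefore covers Gaussian channels with equal variances and any nondegenerate input distribution.

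**Index Terms.** Binary quantizer, mutual information, likelihood ratio, log-concavity.

## I. Introduction

A receiver that keeps one bit of each observation must divide the real line into two sets. When the bit feeds a decoder, it is natural to choose the sets that retain the most mutual information with the channel input. A designer then needs to know what these sets look like, and whether a local search will find them.

Nguyen and Nguyen [1] studied both questions for a binary input with a fixed distribution. In terms of the likelihood ratio $r$, their main result has two parts.

- **Structure** [1, Theorems 1 and 2]. The thresholds of an optimal quantizer solve $r(y)=r^*$ for some $r^*>0$, and it is optimal to use all the solutions.
- **Uniqueness** [1, Theorem 3 and Corollary 1(b)]. As a function of the level at which $r$ is cut, the mutual information has only one stationary point. Hence $r^*$ is unique.

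**The uniqueness part is false, so this result cannot be proved at full strength.** We prove the structure part in full under the assumptions of [1], and show that it describes every optimal quantizer. The proof rests on one identity. It needs no KKT conditions, no induction on the number of thresholds and no theorem on optimal partitions. We then disprove the uniqueness part, and give a short proof of it under an extra hypothesis on the channel.

Section II reviews earlier work, and Section III sets up the problem. Section IV proves the structure theorem. Section V contains a counterexample and the corrected uniqueness theorem. Section VI applies the results to additive noise.

## II. Related Work

Burshtein et al. [3] proved that a concave impurity is minimized by a partition whose cells are convex in the space of posteriors. Kurkoski and Yagi applied this theorem to binary-input channels with discrete outputs [4] and continuous outputs [5]. Tsitsiklis [6] studied the extremal properties of likelihood-ratio quantizers, and an exchange proof of the convex-cell property appears in [7].

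The most direct argument for that property known to us is the nearest-neighbor argument of Lloyd [8]. Chou [9] extended it to impurities, and Zhang and Kurkoski [10] used it for channel quantization. Our Lemma 1 is this argument written as an exact identity, and the idea of the first step of Theorem 1 belongs to these authors.

Convex cells alone do not give the structure statement of [1]. If $r$ touched the level $r^*$ without crossing it, that solution would not be a threshold. The induction in [1] does not treat this case either. We exclude it with the remainder term that the nearest-neighbor argument discards, so the same identity proves the whole statement.

On uniqueness, Kurkoski and Yagi [4, Sec. III-A] observed that the best binary quantizer of a symmetric errors-and-erasures channel is asymmetric. Our counterexamples are smooth versions of that observation. Wang, Zhu and Xu [11] found pairs of optimal thresholds for weak-signal detection in generalized Gaussian noise. The abstract of the journal version [2] of [1] no longer asserts unconditional uniqueness. It announces fixed-point conditions for optimality and uniqueness, and a procedure that finds all local optima. Our comparison with [2] rests on that abstract only, and we claim no priority for the failure of uniqueness.

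Log-concavity is the classical route to uniqueness in minimum-distortion quantization, due to Fleischer [12], Trushkin [13] and Kieffer [14]. From this line of work we take the principle that centroids should move no faster than thresholds. Boutoille and Pagès [15] give a version for Bregman divergences. Here it would require the posterior probability to have a log-concave density, which fails for Gaussian channels at high signal-to-noise ratio. We work with log-odds instead.

## III. Problem Description

The input $X\in\{0,1\}$ has fixed probabilities $p_0,p_1>0$. Given $X=x$, the output $Y\in\mathbb R$ has density $\phi_x$. A *quantizer* is a bit $Z=Q(Y)$, where $Q:\mathbb R\to\{0,1\}$ is measurable. It is *optimal* if it maximizes $I(X;Z)$. When counting optimal quantizers, we identify those that agree almost surely, possibly after exchanging the two labels.

A quantizer has *thresholds* $h_1<\dots<h_n$ if $Q$ alternates between $0$ and $1$ on the successive intervals that these points determine. Only such quantizers are allowed in [1]. Theorem 1 shows that our larger class has the same optima.

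## IV. Optimal Quantizer Structure

Logarithms are natural. We use the following notation.

1. $r=\phi_0/\phi_1$ is the likelihood ratio.
2. $u(y)=1/\big(1+(p_0/p_1)r(y)\big)$ is the posterior probability of $X=1$, and $U=u(Y)=E[X\mid Y]$.
3. $\sigma(\theta)=e^\theta/(1+e^\theta)$, with inverse $\operatorname{logit}v=\log\frac{v}{1-v}$.
4. $D(v\|w)$ is the Kullback–Leibler divergence between the Bernoulli distributions with means $v$ and $w$.

**Assumptions.** Throughout the paper:

1. $\phi_0$ and $\phi_1$ are differentiable, and $\phi_1>0$, so that $r$ is defined everywhere.
2. $r$ takes each value at only finitely many points.

In [1], $r$ is assumed to have finitely many stationary points, which implies Assumption 2 by Rolle's theorem. Under our assumptions, $Y$ has a positive continuous density, $U$ has no atoms, and $\phi_0>0$ outside a finite set.

Call $Z$ *informative* if $I(X;Z)>0$. Its two posteriors
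$$c_z=P(X=1\mid Z=z)=E[U\mid Z=z]$$
are then distinct points of $(0,1)$, and we choose the labels so that $c_0<c_1$. Put
$$\theta_z=\operatorname{logit}c_z,\qquad \Delta=\theta_1-\theta_0,\qquad \tau=\frac1\Delta\int_{\theta_0}^{\theta_1}\sigma(\theta)\,d\theta. \tag{1}$$
Thus $\Delta>0$ and $c_0<\tau<c_1$.

**Lemma 1.** *Let $Z$ be informative, and let $Z'$ be any quantizer, with posteriors $c'_z$. Then*
$$I(X;Z')-I(X;Z)=\Delta\,E\big[(Z'-Z)(U-\tau)\big]+R, \tag{2}$$
*where $R=\sum_z P(Z'=z)\,D(c'_z\|c_z)\ge0$, the sum being over cells of positive probability.*

*Proof.* Let
$$\ell_z(x)=-\log P(X=x\mid Z=z)=\log(1+e^{\theta_z})-x\theta_z.$$
Then $E\,\ell_Z(X)=H(X\mid Z)$ and $E\,\ell_{Z'}(X)=H(X\mid Z')+R$. Since $\sigma$ is the derivative of $\log(1+e^\theta)$,
$$\ell_Z(X)-\ell_{Z'}(X)=\Delta\,(Z'-Z)(X-\tau).$$
Take expectations and use $E[X\mid Y]=U$. ∎

For a *level* $a\in[0,1]$, write $Z_a=\mathbf 1\{U\ge a\}$ and $I(a)=I(X;Z_a)$. Let $J=(\inf u,\sup u)$, a nonempty interval. If $a\in J$, then $Z_a$ is informative, because $c_0<a<c_1$. If $a\notin J$, then $I(a)=0$.

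**Theorem 1.** *Under Assumptions 1 and 2, an optimal quantizer exists. Every optimal quantizer $Z$ equals $Z_\tau$, where $\tau$ is computed from $Z$ by (1). Its thresholds are exactly the solutions of*
$$r(y)=r^*,\qquad r^*=\frac{p_1(1-\tau)}{p_0\tau}>0,$$
*and $r'(y)\ne0$ at each of them.*

*Proof.* **Step 1: cutting at a level.** Let $Z$ be informative. Taking $Z'=Z_\tau$ in (2) gives
$$I(\tau)-I(X;Z)\ \ge\ \Delta\,E\big[\,|U-\tau|\,\mathbf 1\{Z\ne Z_\tau\}\big].$$
The right side is positive unless $Z=Z_\tau$ almost surely. Since $U$ has no atoms, $I(a)$ is continuous and attains its maximum on $[0,1]$. Hence an optimal quantizer exists, and every optimal $Z$ equals its own $Z_\tau$.

**Step 2: every solution is a crossing.** Let $Z$ be optimal, and suppose that $u(h)=\tau$ and $u'(h)=0$. For small $\varepsilon>0$, the quantizer takes a single value $z$ on $(h,h+\varepsilon)$. Let $Z'$ be obtained by flipping it on this interval.

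The interval has probability $m$ of exact order $\varepsilon$, and $u-\tau=o(\varepsilon)$ on it. So the first term on the right of (2) is $o(\varepsilon^2)$. Removing the interval from cell $z$ changes that cell's posterior by
$$c'_z-c_z=\frac{m\,\big(c_z-\tau+o(1)\big)}{P(Z=z)-m},$$
which has exact order $\varepsilon$ because $c_z\ne\tau$. By Pinsker's inequality $D(v\|w)\ge2(v-w)^2$, the remainder $R$ is at least a positive constant times $\varepsilon^2$. Thus $Z'$ beats $Z$ for small $\varepsilon$, a contradiction.

Therefore $u-\tau$ has a nonzero derivative, and changes sign, at each of its finitely many zeros. These zeros are the solutions of $r=r^*$, and $u'$ and $r'$ vanish at the same points. ∎

**Remark.** Theorem 1 contains Theorems 1 and 2 of [1]. It also shows that using a proper subset of the solutions is strictly suboptimal, a point left open there.

**Corollary 1.** *If $r$ is strictly monotone, every optimal quantizer has exactly one threshold.*

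*Proof.* The equation $r=r^*$ has at most one solution, and a constant quantizer is not optimal. ∎

## V. Uniqueness of the Optimal Quantizer

We first relate the stationary points of $I$ to (1). For $a\in J$, let $\theta_z(a)$, $\Delta(a)$ and $\tau(a)$ be the quantities (1) for $Z_a$, and let $q(a)=P(U<a)$. All are continuous on $J$, and $q$ is strictly increasing there.

**Lemma 2.** *On $J$, the mutual information is a differentiable function of $q$, with*
$$\frac{dI}{dq}=\Delta(a)\big(\tau(a)-a\big). \tag{3}$$
*Every maximizer of $I$ satisfies $dI/da=0$. Every $a\in J$ with $dI/da=0$ satisfies $\tau(a)=a$.*

The proof is in Appendix A.

**Theorem 2.** *Let $p_0=p_1=\frac12$, let $\gamma$ be the standard normal density, and let*
$$\phi_0(y)=(1-\tanh^3y)\,\gamma(y),\qquad \phi_1(y)=(1+\tanh^3y)\,\gamma(y).$$
*This channel satisfies the assumptions of [1], and $r$ is strictly decreasing. It has at least two optimal quantizers, with different values of $r^*$. In particular, $I$ has at least two stationary points in $J$.*

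*Proof.* Both functions are positive and smooth, and they integrate to one because $\tanh^3$ is odd. The posterior $u(y)=\frac12(1+\tanh^3y)$ is strictly increasing, with its only stationary point at $0$. Hence $r$ is strictly decreasing, with the same single stationary point.

By Corollary 1, an optimal quantizer has one threshold $h$. By Theorem 1, $r'(h)\ne0$, so $h\ne0$. Since $\phi_1(y)=\phi_0(-y)$, the threshold $-h$ is also optimal, and $r(-h)\ne r(h)$. By Lemma 2, both $u(h)$ and $u(-h)$ are stationary points of $I$. ∎

**Remark.** The error in [1] lies in its Lemma 1. Write $f(a)=P(Z_a=0\mid X=0)$ and $g(a)=P(Z_a=1\mid X=1)$. At every threshold, $\phi_1=\kappa\phi_0$ with $\kappa=\frac{ap_0}{(1-a)p_1}$. This gives $g'=-\kappa f'$, whereas that lemma states $f'=-\kappa g'$. After correction, the increasing coefficient $\frac{p_1^2(a-1)}{p_0^2a}$ in [1, eq. (32)] becomes the decreasing coefficient $-\frac a{1-a}$. The term called $H(a)$ there changes sign, and the monotonicity argument fails.

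Uniqueness therefore needs a further hypothesis. We require that the log-odds of each cell increase no faster than the log-odds of the level:
$$\operatorname{logit}a-\theta_z(a)\ \text{ is nondecreasing on } J,\quad\text{for } z=0,1. \tag{C}$$
Changing the input distribution shifts all log-odds by the same constant, so (C) depends only on the channel.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (C) hold. Then $I$ has exactly one stationary point $a^*$ in $J$. On $J$, it increases strictly before $a^*$ and decreases strictly after $a^*$. The constant $r^*$ and the optimal quantizer are unique.*

*Proof.* Take $a<b$ in $J$, and put $\delta=\operatorname{logit}b-\operatorname{logit}a>0$. With $S$ uniform on $[0,1]$, let
$$\Theta_a=(1-S)\,\theta_0(a)+S\,\theta_1(a).$$
Then $\tau(a)=E\,\sigma(\Theta_a)$ by (1), and $\Theta_b\le\Theta_a+\delta$ by (C). The function
$$G(v)=\sigma(\operatorname{logit}v+\delta)=\frac{e^\delta v}{1+(e^\delta-1)v}$$
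is strictly concave on $(0,1)$, and $\Theta_a$ is not constant. Jensen's inequality gives
$$\tau(b)\ \le\ E\,G\big(\sigma(\Theta_a)\big)\ <\ G\big(\tau(a)\big).$$
Taking logits shows that
$$F(a)=\operatorname{logit}a-\operatorname{logit}\tau(a)$$
is strictly increasing.

By Theorem 1, an optimal level exists and every optimal level is a zero of $F$. So $F$ has exactly one zero $a^*$, and $Z_{a^*}$ is the only optimal quantizer. Since $\tau(a)-a$ has the sign of $-F(a)$, Lemma 2 gives the remaining statements. ∎

**Corollary 2.** *If $\log r(Y)$ has a log-concave density given $X=0$, then (C) holds. The conclusions of Theorem 3 then hold for all $p_0,p_1>0$.*

The proof is in Appendix B.

**Algorithmic implication.** Under (C), the level $a^*$ lies to the right of $a\in J$ exactly when $\tau(a)>a$. Bisection on $J$ therefore locates $a^*$ to within $\varepsilon$ using $O(\log(1/\varepsilon))$ evaluations of
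$$\tau=\frac1\Delta\log\frac{1-c_0}{1-c_1}.$$
Without (C), a solution of $\tau(a)=a$ need not be optimal. In Theorem 2, the level $a=\frac12$ is a solution by symmetry, and it is not optimal.

## VI. Examples

### A. Additive Noise with a Unique Optimal Quantizer

**Example 1 (Gaussian noise).** Let $\phi_0$ and $\phi_1$ be normal densities with different means and the same variance. Then $\log r$ is a nonconstant affine function, so $\log r(Y)$ is normal given $X=0$. By Corollaries 1 and 2, the optimal quantizer is unique and has one threshold. This holds at every signal-to-noise ratio and for all $p_0,p_1>0$.

**Example 2 (logistic noise).** Let $\phi_0=\sigma(1-\sigma)$ and $\phi_1(y)=\phi_0(y-d)$, where $d>0$. Since $\phi_0$ is strictly log-concave, $u$ is strictly increasing. At the level $a=u(h)$,
$$\operatorname{logit}a-\theta_0(a)=\log\frac{1-\sigma(h-d)}{1-\sigma(h)},\qquad \operatorname{logit}a-\theta_1(a)=\log\frac{\sigma(h-d)}{\sigma(h)}.$$
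Both are nondecreasing in $h$, because $\sigma$ and $1-\sigma$ are log-concave. Thus (C) holds and Theorem 3 applies.

### B. Additive Noise with More Than One Optimal Quantizer

**Example 3.** Uniqueness can fail even when the noise is strictly log-concave and $r'$ never vanishes. Let $p_0=p_1=\frac12$ and $Y=X-\frac12+N$. Here $N$ is independent of $X$, with density proportional to $\exp(-y^{2k})$ for a positive integer $k$. Then
$$\log r(y)=(y-\tfrac12)^{2k}-(y+\tfrac12)^{2k}$$
has a negative derivative everywhere, so every optimal quantizer has one threshold.

As $k\to\infty$, dominated convergence shows that the noise density tends in $L^1$ to the uniform density on $[-1,1]$. Write $H_b$ for the binary entropy function. The mutual information at threshold $0$ tends to $\log2-H_b(\frac14)$. At threshold $\frac12$ it tends to $H_b(\frac14)-\frac12\log2$, which is larger by $\frac12\log\frac{32}{27}$.

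So for all sufficiently large $k$, an optimal threshold $h$ is nonzero. By symmetry, $-h$ is a second optimal threshold.

## VII. Conclusion

Under Assumptions 1 and 2, one identity shows that the thresholds of every optimal binary quantizer are exactly the solutions of $r(y)=r^*$. The constant $r^*$ need not be unique, even for strictly log-concave additive noise. It is unique under condition (C), and bisection then finds it. We have shown only that (C) is sufficient. In particular, we do not settle uniqueness for Gaussian densities with unequal variances, although Theorem 1 applies to them.

## Appendix

### A. Proof for Lemma 2

Let $a<b$ in $J$, and let $B=\mathbf 1\{a\le U<b\}=Z_a-Z_b$. Apply (2) to the pair $Z_a,Z_b$ in both orders and drop $R$:
$$\Delta(a)\,E\big[(\tau(a)-U)B\big]\ \le\ I(b)-I(a)\ \le\ \Delta(b)\,E\big[(\tau(b)-U)B\big].$$
Divide by $E[B]=q(b)-q(a)$, and let either endpoint tend to the other. Continuity of $\Delta$ and $\tau$ gives (3).

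If $a$ maximizes $I$, then $a\in J$ and $\tau(a)=a$ by Theorem 1. For any $b\in J$, identity (2) gives
$$0\ \ge\ I(b)-I(a)\ \ge\ -\Delta(a)\,|b-a|\,|q(b)-q(a)|.$$
Since $q$ is continuous, $dI/da=0$ at $a$.

Finally, suppose that $dI/da=0$ at some $a\in J$, and choose $h$ with $u(h)=a$. By differentiability, $|u(y)-a|\le K|y-h|$ near $h$, for some $K>0$. The density of $Y$ is positive and continuous, so there is $\eta>0$ with
$$q(a+\varepsilon)-q(a-\varepsilon)\ge\eta\varepsilon$$
for all small $\varepsilon>0$. On the other hand, $I(a+\varepsilon)-I(a-\varepsilon)=o(\varepsilon)$. Hence $dI/dq=0$ at $a$, and (3) gives $\tau(a)=a$. ∎

### B. Proof for Corollary 2

We use the standard symmetrization argument for monotone likelihood ratios. Given $X=0$, the variable
$$L=\operatorname{logit}U=\log(p_1/p_0)-\log r(Y)$$
has a log-concave density $\psi$. Since $e^L=p_1\phi_1(Y)/(p_0\phi_0(Y))$,
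$$e^{\theta_z(a)}=\frac{P(X=1,Z_a=z)}{P(X=0,Z_a=z)}=E\big[e^L\mid X=0,\ Z_a=z\big].$$

Fix $z$. Let $A=(-\infty,0)$ if $z=0$, and $A=[0,\infty)$ if $z=1$. With $\lambda=\operatorname{logit}a$,
$$e^{\theta_z(a)-\lambda}=\frac{M_1(\lambda)}{M_0(\lambda)},\qquad M_j(\lambda)=\int_A e^{js}\,\psi(\lambda+s)\,ds.$$
These integrals are finite and positive for $a\in J$. For $\delta>0$, pairing $(s,t)$ with $(t,s)$ gives
$$\begin{aligned}
&M_1(\lambda+\delta)M_0(\lambda)-M_1(\lambda)M_0(\lambda+\delta)\\
&\quad=\iint_{s,t\in A,\ s>t}(e^s-e^t)\,\big[\psi(\lambda+\delta+s)\,\psi(\lambda+t)-\psi(\lambda+s)\,\psi(\lambda+\delta+t)\big]\,ds\,dt.
\end{aligned}$$
The two pairs of arguments in the bracket have the same sum, and the second pair lies between the first. By log-concavity, the bracket is nonpositive. Thus $M_1/M_0$ is nonincreasing, which is (C). ∎
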